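# The Minimum of the Bethe Free Energy over the Marginal Polytope in Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe free energy (BFE) of a Gaussian Markov random field can be unbounded below over locally consistent beliefs. Xiong et al. (2019) proved that it is bounded when the beliefs come from a joint distribution, but their argument identifies neither the optimal value nor the optimal beliefs. In this work, we determine both for a class of precision matrices that contains every unit-diagonal $J=I-R$ with spectral norm $\|R\|\le 1/2$, including models arbitrarily far from walk-summable. Among the beliefs of all joint distributions, the minimizer is unique and Gaussian, and there are no other local minima. The constant $1/2$ is sharp. We deduce a strictly better lower bound for every non-diagonal Gaussian model, and we construct a Gaussian model in which a mixture beats every Gaussian.

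## 1 INTRODUCTION

Approximate inference in Markov random fields (MRFs) often proceeds by minimizing the Bethe free energy, whose stationary points are the fixed points of belief propagation (BP) (Yedidia et al., 2005). With continuous variables, the minimum can be $-\infty$, even in a Gaussian model (Welling and Teh, 2001; Cseke and Heskes, 2011). Xiong et al. (2019) avoid this by optimizing over mixtures of fully factorized distributions. Their main theorem states that the BFE of a Gaussian model is bounded below over the marginal polytope, that is, over the beliefs of joint distributions with finite second moments. Chen et al. (2020) extended this to any density dominated by a multiple of a product density.

Unfortunately, finiteness says little about what such a method computes. The problem is infinite-dimensional and nonconvex. The bound of Xiong et al. discards all of the mutual information terms, so it cannot tell whether the optimal beliefs are unique, whether there are poor local minima, or whether mixtures gain anything over a single Gaussian. The maximum entropy property does not settle the last question, because entropies enter the BFE with both signs.

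In this work, we keep the mutual information terms and obtain the following results.

- For a class of models that we call admissible, we find the exact minimum over the marginal polytope. The optimal beliefs are unique and Gaussian, and the excess free energy controls the distance to them (Theorem 1). The class contains every model with $\|R\|\le1/2$, and for those the minimum is the value of a finite-dimensional convex program (Corollary 5).
- For every non-diagonal Gaussian model, we obtain a lower bound strictly above anything obtainable by discarding the mutual information terms (Corollary 4).
- The constant $1/2$ in Theorem 1 cannot be increased (Theorem 8), and Gaussian beliefs are not optimal in every Gaussian model (Theorem 9).

## 2 GAUSSIAN MARKOV RANDOM FIELDS

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $n$ nodes, in which node $i$ has neighbors $\partial i$ and degree $d_i$. A Gaussian MRF has density proportional to
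$$\tilde p(x)=\exp\left(-\tfrac12x^TJx+h^Tx\right),$$
where $J$ is positive definite and supported on $\mathcal G$, meaning that $J_{ij}=0$ for distinct nonadjacent $i,j$. After rescaling the variables, $J=I-R$ with $R$ zero on the diagonal. We reserve the letter $R$ for this normalization.

The model is walk-summable if the entrywise absolute value $|R|$ has spectral radius less than one (Malioutov et al., 2006). Cseke and Heskes (2011) showed that the BFE over locally consistent Gaussian beliefs is bounded below in this case, and unbounded when the radius exceeds one. Watanabe (2026) proved that the same problem has at most one local minimum, although BP can have several fixed points. These results assume Gaussian beliefs and impose only local consistency. We allow arbitrary beliefs and impose global consistency, which lets us use the spectrum of $R$ in place of that of $|R|$.

### 2.1 BETHE FREE ENERGY

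Write $\mathbf H$, $\mathbf I$ and $\mathbf D$ for differential entropy, mutual information and relative entropy. Let $\mathcal Q$ be the set of distributions on $\mathbb R^n$ with finite second moments whose node and edge marginals have densities of finite entropy. For $q\in\mathcal Q$, the BFE is
$$\mathcal F(q)=\mathbb E_q\left[\tfrac12x^TJx-h^Tx\right]-\sum_{i\in\mathcal V}\mathbf H[q_i]+\sum_{e\in\mathcal E}\mathbf I[q_e].\tag{1}$$
Every other distribution with finite second moments has $\mathcal F=+\infty$. We do not require a joint density; by Lemma 7 below, this does not affect the infimum.

Translating $x$ by $J^{-1}h$ removes the linear term and adds the constant $-\frac12h^TJ^{-1}h$. We therefore take $h=0$ throughout. For general $h$, the optimal beliefs found below are centered at the true mean $J^{-1}h$.

### 2.2 GAUSSIAN BELIEFS

Let $\mathcal P$ be the convex set of matrices $\Sigma\succeq0$ whose diagonal entries $v_i=\Sigma_{ii}$ are positive and whose $2\times2$ edge blocks $\Sigma_e$ are positive definite. With $\rho_{ij}=\Sigma_{ij}/\sqrt{v_iv_j}$, the BFE of $\mathcal N(0,\Sigma)$ is
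$$f_J(\Sigma)=\tfrac12\mathrm{Tr}[J\Sigma]-\tfrac12\sum_i\log(2\pi e\,v_i)-\tfrac12\sum_{(i,j)\in\mathcal E}\log(1-\rho_{ij}^2).\tag{2}$$
Its gradient is $\frac12(J-M)$, where the symmetric matrix $M=M(\Sigma)$ is defined by
$$x^TMx=\sum_ex_e^T\Sigma_e^{-1}x_e-\sum_i(d_i-1)x_i^2/v_i.$$
Thus $M$ is supported on $\mathcal G$, and
$$M_{ii}v_i=1+\sum_{j\in\partial i}\frac{\rho_{ij}^2}{1-\rho_{ij}^2},\qquad M_{ij}\sqrt{v_iv_j}=-\frac{\rho_{ij}}{1-\rho_{ij}^2}\quad(j\in\partial i).\tag{3}$$
We call $\Sigma\in\mathcal P$ *stationary* if
$$\Lambda:=J-M\succeq0\quad\text{and}\quad\Lambda\Sigma=0.\tag{4}$$

Since $\mathrm{Tr}[J\Sigma]\ge\lambda_{\min}(J)\sum_iv_i$, the sublevel sets of $f_J$ are compact subsets of $\mathcal P$. Hence $f_J$ has a minimizer. Every minimizer is stationary: adding a small positive semidefinite matrix gives $\Lambda\succeq0$, and scaling $\Sigma$ gives $\mathrm{Tr}[\Lambda\Sigma]=0$, hence $\Lambda\Sigma=0$.

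By (3), $(M\Sigma)_{ii}=1$. Every stationary point therefore satisfies
$$(J\Sigma)_{ii}=1,\qquad J_{ii}v_i\ge1+\sum_{j\in\partial i}\frac{\rho_{ij}^2}{1-\rho_{ij}^2}.\tag{5}$$

## 3 THE MINIMUM OF THE BFE

We call a positive definite $J$ supported on $\mathcal G$ *admissible* if there are $c_1,\dots,c_n>0$ such that
$$C\succeq0\qquad\text{and}\qquad c_i+\sum_{j\in\partial i}\frac{J_{ij}^2}{c_j}\le J_{ii}\quad\text{for all }i,\tag{6}$$
where $C$ is obtained from $J$ by replacing each diagonal entry $J_{ii}$ with $c_i$. If $J=I-R$ and $\|R\|\le1/2$, then $c_i=1/2$ works, because $\sum_jR_{ij}^2\le\|R\|^2$. Section 4.1 gives such models in which $|R|$ has spectral radius $(\sqrt n-1)/2$.

Our strategy is to move an arbitrary $q$ toward a stationary Gaussian along an Ornstein–Uhlenbeck flow, and to show that the BFE decreases. Proving entropy inequalities by such flows goes back to Stam (1959), and was developed for entropies of marginals by Carlen et al. (2004) and Carlen and Cordero-Erausquin (2009). Backhausz and Szegedy (2019) applied it to a signed combination of entropies on regular trees. In our proof, the node scores form a single random vector because the beliefs have a joint distribution, and the signed couplings act on this vector through a quadratic form.

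**Theorem 1.** *Let $J$ be admissible, let $\Sigma$ be any stationary point, and let $q^*=\mathcal N(0,\Sigma)$.*

*(a) There is an $\varepsilon>0$ such that, for all $q\in\mathcal Q$,*
$$\mathcal F(q)\ge\mathcal F(q^*)+\varepsilon\sum_i\mathbf D(q_i\,\|\,q_i^*).\tag{7}$$
*In particular, $\min_{\mathcal Q}\mathcal F=\min_{\mathcal P}f_J$. Inequality (7) holds for every $\varepsilon\ge0$ with $C\succeq\varepsilon\,\mathrm{diag}(J)$, and so for $\varepsilon=\frac12-\|R\|$ when $\|R\|\le\frac12$.*

*(b) Let $X\sim q\in\mathcal Q$ and $Z\sim q^*$ be independent, and let $q^t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$. Unless $q$ and $q^*$ have the same node and edge marginals, $\mathcal F(q^t)<\mathcal F(q)$ for every $t>0$. Hence the optimal beliefs are unique, and every local minimum in the 2-Wasserstein distance is global.*

*Proof.* We first need a bound on the variances of a stationary point.

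**Lemma 2.** *Under (6), every stationary point satisfies $v_i\le1/c_i$ for all $i$.*

The proof of Lemma 2 is in Appendix A. Now replace each $x_i$ by $x_i/\sqrt{v_i}$. This changes $\mathcal F$ by a constant, replaces $J_{ij}$ by $J_{ij}\sqrt{v_iv_j}$ and $c_i$ by $c_iv_i$, and preserves all hypotheses. We may therefore assume that $v_i=1$, $c_i\le1$ and, by (5), $J_{ii}\ge1$. Define
$$k_{ij}=\tfrac14\left((1+\rho_{ij})^{-1/2}+(1-\rho_{ij})^{-1/2}\right)^2,\qquad L=J-\mathrm{diag}\Big(\sum_{j\in\partial i}J_{ij}^2/k_{ij}\Big).$$
Here $k_{ij}\ge1$, with equality only if $\rho_{ij}=0$. By (6) and $c_j\le1$, we have $J_{ii}-c_i\ge\sum_{j\in\partial i}J_{ij}^2$. Thus $L-C$ is a nonnegative diagonal matrix.

In fact $L\succ0$. Suppose that row $i$ of $J$ has a nonzero off-diagonal entry. Then $J_{ij}\rho_{ij}\ne0$ for some $j\in\partial i$. Otherwise (5) would give $J_{ii}=1$ and $\rho_{ij}=0$ for all $j\in\partial i$, so that $\Lambda_{ii}=0$. Row $i$ of $\Lambda$ would then vanish, forcing $J_{ij}=M_{ij}=0$ for all $j\ne i$. Hence $(L-C)_{ii}>0$ in every such row. The remaining rows form a separate diagonal block of $L$ with entries $J_{ii}>0$, so $L\succ0$.

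We prove (7) with $\varepsilon=\lambda_{\min}(L)$. This covers the explicit constants in (a), since $L\succeq C$ and $\mathrm{diag}(J)\succeq I$.

Fix $t>0$ and let $Y=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$. For a node or edge $\alpha$, let $\sigma_\alpha=-\nabla\log q^t_\alpha(Y_\alpha)$. Collect the node scores in the vector $s=(\sigma_1,\dots,\sigma_n)$, and put $u=Y-s$. For an edge $e=(i,j)$, the pair $s_e=(s_i,s_j)$ generally differs from the edge score $\sigma_e$.

**Lemma 3.** *The entropy $\mathbf H[q_\alpha^t]$ is continuous in $t\ge0$ and tends to $\mathbf H[q^*_\alpha]$ as $t\to\infty$. For $t>0$,*
$$\frac{d}{dt}\mathbf H[q^t_\alpha]=\mathbb E[\sigma_\alpha^T\Sigma_\alpha\sigma_\alpha]-|\alpha|,\qquad\mathbb E[s_iY_i]=1.\tag{8}$$
*Moreover, with $w_{ij}=\mathbb E[s_j\mid Y_i]-\rho_{ij}s_i$, every edge $e=(i,j)$ satisfies*
$$\mathbb E[\sigma_e^T\Sigma_e\sigma_e]\ge2\,\mathbb E|s_e|^2-\mathbb E[s_e^T\Sigma_e^{-1}s_e]+k_{ij}\,\mathbb E[w_{ij}^2+w_{ji}^2].\tag{9}$$

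The proof of Lemma 3 is in Appendix B. Write
$$\mathcal F(q^t)=\tfrac12\mathbb E[Y^TJY]-\sum_e\mathbf H[q_e^t]+\sum_i(d_i-1)\mathbf H[q_i^t].$$
Since $\mathrm{Tr}[J\Sigma]=n$, the first term has derivative $n-\mathbb E[Y^TJY]$. Put $W=\sum_i\sum_{j\in\partial i}k_{ij}\mathbb E[w_{ij}^2]$. By (8), (9) and the definition of $M$,
$$
\begin{aligned}
-\frac{d}{dt}\mathcal F(q^t)&\ge\mathbb E[Y^TJY]-\mathbb E[s^TMs]+2\,\mathbb E|s|^2-2n+W\\
&=\mathbb E[s^T\Lambda s]+\mathbb E[u^TJu]+2\,\mathbb E[u^T(J-I)s]+W,
\end{aligned}
$$
where the equality uses $Y=u+s$ and $\mathbb E[u^Ts]=n-\mathbb E|s|^2$.

By (5), $J_{ii}-1=-\sum_{j\in\partial i}J_{ij}\rho_{ij}$. As $u_i$ is a function of $Y_i$,
$$\mathbb E[u^T(J-I)s]=\sum_i\sum_{j\in\partial i}J_{ij}\,\mathbb E[u_i(s_j-\rho_{ij}s_i)]=\sum_i\sum_{j\in\partial i}J_{ij}\,\mathbb E[u_iw_{ij}].$$
We have $\Lambda\succeq0$ and $2J_{ij}u_iw_{ij}+k_{ij}w_{ij}^2\ge-J_{ij}^2u_i^2/k_{ij}$. Therefore
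$$-\frac{d}{dt}\mathcal F(q^t)\ge\mathbb E[u^TLu]\ge\varepsilon\,\mathbb E|u|^2.\tag{10}$$
Equation (8) also gives
$$-\frac d{dt}\mathbf D(q_i^t\|q_i^*)=\mathbb E[Y_i^2]+\mathbb E[s_i^2]-2=\mathbb E[u_i^2].$$
So $\mathcal F(q^t)-\varepsilon\sum_i\mathbf D(q_i^t\|q_i^*)$ is nonincreasing on $[0,\infty)$. Its limit is $\mathcal F(q^*)$, which proves (a).

For (b), express each entropy through the relative entropy to the corresponding marginal of $q^*$. This gives, for every $q\in\mathcal Q$,
$$\mathcal F(q)-\mathcal F(q^*)=\tfrac12\mathbb E_q[x^T\Lambda x]+\sum_e\mathbf D(q_e\|q_e^*)-\sum_i(d_i-1)\mathbf D(q_i\|q_i^*),\tag{11}$$
where the additive constant is fixed by taking $q=q^*$ and using $\Lambda\Sigma=0$.

By (10), $\mathcal F(q^t)$ is nonincreasing. Suppose that $\mathcal F(q^T)=\mathcal F(q)$ for some $T>0$. Then $u=0$ almost surely for each $t\in(0,T)$. Hence $q_i^t=q_i^*$ for these $t$, and by continuity for $t=0$.

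The Shannon–Stam inequality states that $\mathbf H[aU+bV]\ge a^2\mathbf H[U]+b^2\mathbf H[V]$ for independent $U,V$ of finite entropy and $a^2+b^2=1$ (Stam, 1959; Rioul, 2011). It gives $\mathbf D(q_e^t\|q_e^*)\le e^{-2t}\mathbf D(q_e\|q_e^*)$. The quadratic term in (11) is multiplied by exactly $e^{-2t}$ along the flow. So, for $0<t<T$,
$$0\le\mathcal F(q)-\mathcal F(q^*)=\mathcal F(q^t)-\mathcal F(q^*)\le e^{-2t}\left(\mathcal F(q)-\mathcal F(q^*)\right).$$
Thus $\mathcal F(q)=\mathcal F(q^*)$, and (11) forces $q_e=q_e^*$ on every edge. □

### 3.1 A LOWER BOUND FOR EVERY MODEL

Let
$$\mathcal F_0=\inf_{q\in\mathcal Q}\Big(\mathcal F(q)-\sum_e\mathbf I[q_e]\Big).$$
The bound of Xiong et al. (2019) is at most $\mathcal F_0$. The hypothesis of Chen et al. (2020), that $\tilde p\le B\prod_ig_i$ for densities $g_i$, yields the bound $-\log B$. This is also at most $\mathcal F_0$, because $\mathbb E_q\log(\prod_iq_i/\tilde p)\ge-\log B$. Theorem 1 improves on both, whether or not $J$ is admissible.

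**Corollary 4.** *For every Gaussian MRF and every admissible $K\preceq J$, we have $\mathcal F(q)\ge\min_{\mathcal P}f_K$ for all $q\in\mathcal Q$. Such a $K$ always exists. If $J$ is not diagonal, it can be chosen so that $\min_{\mathcal P}f_K>\mathcal F_0$.*

*Proof.* Replacing $J$ by $K$ can only decrease (1), so the inequality follows from Theorem 1. The matrix $K=\lambda_{\min}(J)I$ is always allowed.

For the last claim, let $\Sigma^\circ$ minimize $g(\Sigma)=\frac12\mathrm{Tr}[J\Sigma]-\frac12\sum_i\log(2\pi e\,v_i)$ over $\Sigma\succeq0$ with positive diagonal. The distributions $\mathcal N(0,\Sigma^\circ+\delta I)$ with $\delta\downarrow0$ show that $\mathcal F_0\le g(\Sigma^\circ)$. Put $J^\circ=\mathrm{diag}(1/v_i^\circ)$. The perturbations used for (4) give $J^\circ\preceq J$ and $\mathrm{Tr}[J\Sigma^\circ]=n$. Hence $g(\Sigma^\circ)=\min f_{J^\circ}$. This minimum is attained exactly when $v=v^\circ$ and all edge correlations vanish.

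For small $\theta>0$, the matrix $K=(1-\theta)J^\circ+\theta J\preceq J$ is admissible with $c_i=K_{ii}/2$. Moreover,
$$f_K(\Sigma)=f_{J^\circ}(\Sigma)+\tfrac\theta2\mathrm{Tr}[(J-J^\circ)\Sigma]\ge\min f_{J^\circ}.$$
Equality would require $\Sigma$ to minimize $f_{J^\circ}$ and $\sum_i(J-J^\circ)_{ii}v_i^\circ=0$. Since $J-J^\circ\succeq0$, this would force $J=J^\circ$. As $f_K$ attains its minimum, the improvement is strict. □

### 3.2 COMPUTING THE MINIMUM

**Corollary 5.** *If $J=I-R$ and $\|R\|\le1/2$, then $\min_{\mathcal Q}\mathcal F$ is the value of the convex program*
$$\text{minimize } f_J(\Sigma)\quad\text{over }\Sigma\in\mathcal P\text{ with }\sum_{j\in\partial i}\Sigma_{ij}^2/\Sigma_{jj}\le\Sigma_{ii}\text{ for all }i.$$
*If $\|R\|\le6/13$, the optimal beliefs are those of a fixed point of Gaussian BP.*

*Proof.* The constraints are convex, and they say that $\sum_{j\in\partial i}\rho_{ij}^2\le1$. A minimizer of $f_J$ satisfies them by (5) and the bound $v_i\le2$ from Lemma 2. Convexity of the objective follows from the next lemma, proved in Appendix C. It is a simple instance of the Hessian criteria studied by Watanabe (2010) and Cseke and Heskes (2011).

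**Lemma 6.** *The Hessian of $f_J$ does not depend on $J$. It is positive semidefinite wherever $\sum_{j\in\partial i}\rho_{ij}^2/(1+\rho_{ij}^2)\le1$ for all $i$.*

Now let $\|R\|\le6/13$. For $v\in[1,13/9]^n$, put $A_{ij}=R_{ij}\sqrt{v_iv_j}$, and for $i\ne j$ define $\rho_{ij}\in(-1,1)$ by $\rho_{ij}/(1-\rho_{ij}^2)=A_{ij}$. The continuous map
$$v_i\mapsto\Big(1-\sum_{j\in\partial i}R_{ij}^2v_j(1-\rho_{ij}^2)\Big)^{-1}$$
preserves the cube, since the sum is at most $4/13$. By Brouwer's theorem, it has a fixed point.

At this point, let $P$ have off-diagonal entries $\rho_{ij}$ and zero diagonal. We have $\|A\|\le2/3$ and $\sum_j|P_{ij}-A_{ij}|\le\sum_j|A_{ij}|^3\le8/27$. Thus $\|P\|\le26/27$, and $\Sigma_{ij}=\sqrt{v_iv_j}\,(I+P)_{ij}$ defines a positive definite matrix. By (3), $M(\Sigma)=J$, so $\Sigma$ is stationary and Theorem 1 applies. The identity $M=J$ says that $\tilde p\propto\prod_iq_i^*\prod_{(i,j)\in\mathcal E}q^*_{ij}/(q_i^*q_j^*)$, which characterizes BP fixed points among locally consistent beliefs (Wainwright et al., 2003). □

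The mixtures used by Xiong et al. (2019) approach the same optimum, as the following lemma shows. Its proof is in Appendix D.

**Lemma 7.** *For every Gaussian MRF, $q\in\mathcal Q$ and $\eta>0$, some finite mixture $q'$ of fully factorized Gaussians satisfies $\mathcal F(q')\le\mathcal F(q)+\eta$.*

For admissible $J$, the optimum over mixtures therefore decreases to $\min f_J$ as the number of components grows. By (7), any mixture within $\eta$ of this value satisfies $\sum_i\mathbf D(q_i\|q_i^*)\le\eta/\varepsilon$.

## 4 EXAMPLES

### 4.1 SHARPNESS OF THE THRESHOLD

Let $n=4^k\ge16$, let $\mathcal G$ be complete, and put
$$S=I-(2I_4-\mathbf 1\mathbf 1^T)^{\otimes k}.$$
The tensor power is a symmetric Hadamard matrix with unit diagonal. So $S$ has zero diagonal, off-diagonal entries $\pm1$, and eigenvalues $1\pm\sqrt n$.

For $R=S/(2\sqrt n+2)$, we have $\|R\|=1/2$, while $|R|$ has spectral radius $(\sqrt n-1)/2$. The BFE of this model is unbounded over locally consistent beliefs, yet Theorem 1 applies. Slightly stronger couplings break its conclusion.

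**Theorem 8.** *For every $\eta>0$, there is a Gaussian MRF with $\|R\|<\frac12+\eta$ for which $f_J$ has two global minimizers with different beliefs. In particular, $\mathcal F$ does not have unique, Gaussian optimal beliefs.*

*Proof.* Let $J_r=I-rS$ for $0\le r\le r_0:=1/(2\sqrt{n-2})$. Then $\|rS\|\le r_0(\sqrt n+1)<1$, and this bound is below $\frac12+\eta$ for large $n$. For $0\le\rho\le\bar\rho:=1/(\sqrt n-1)$, the matrix
$$\Sigma_{r,\rho}=\frac{I+\rho S}{1-r(n-1)\rho}$$
lies in $\mathcal P$, and
$$f_{J_r}(\Sigma_{r,\rho})=-\tfrac n2\log2\pi+\tfrac n2\log\big(1-r(n-1)\rho\big)-\tfrac{n(n-1)}4\log(1-\rho^2).$$
The derivative in $\rho$ is a negative multiple of $r(n-2)\rho^2-\rho+r$. This polynomial has the root
$$\rho_r=\frac{2r}{1+\sqrt{1-4r^2(n-2)}}\le\frac1{\sqrt{n-2}}<\bar\rho,$$
and the first inequality is strict for $r<r_0$. Put $\Sigma_r=\Sigma_{r,\rho_r}$. By (3), $M(\Sigma_r)=J_r$, so the gradient of $f_{J_r}$ vanishes at $\Sigma_r$.

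The set of $r$ for which $\Sigma_r$ minimizes $f_{J_r}$ is closed and contains $0$. It does not contain $r_0$: there the polynomial is nonnegative with a single zero, so $\bar\rho$ gives a strictly smaller value. Let $r_1<r_0$ be its largest element.

Since $(n-2)\rho_{r_1}^2<1$, the condition of Lemma 6 holds strictly at $\Sigma_{r_1}$. Hence every $f_{J_r}$ is convex on a fixed convex, relatively open neighborhood $U\subseteq\mathcal P$ of $\Sigma_{r_1}$. For $r$ slightly above $r_1$, the point $\Sigma_r$ minimizes $f_{J_r}$ over $U$ but not over $\mathcal P$. The global minimizers therefore lie outside $U$.

These minimizers stay in one compact subset of $\mathcal P$, because $J_r$ is uniformly positive definite and $f_{J_r}(I)$ does not depend on $r$. A limit point as $r\downarrow r_1$ is a second minimizer of $f_{J_{r_1}}$. On the complete graph, different covariance matrices give different beliefs. □

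### 4.2 MIXTURES THAT BEAT EVERY GAUSSIAN

One might hope that $\inf_{\mathcal Q}\mathcal F=\min_{\mathcal P}f_J$ for all models, with only uniqueness failing. This is false.

**Theorem 9.** *There is a Gaussian MRF, with $J_{ij}\ne0$ on every edge, and a finite mixture $q$ of fully factorized Gaussians such that $\mathcal F(q)<\min_{\mathcal P}f_J$.*

*Proof.* We start from a three-dimensional construction.

**Lemma 10.** *There are pairs $(a_1,b_1),\dots,(a_m,b_m)$ of linearly independent vectors in $\mathbb R^3$, and a random vector $Y$ whose density is between $\frac12$ and $\frac32$ times the standard normal density, such that*
$$\mu:=\sum_l\mathbf I[a_l^TY;b_l^TY]\;<\;\mu':=\inf_Z\sum_l\mathbf I[a_l^TZ;b_l^TZ].$$
*The infimum is over centered, possibly singular Gaussian vectors $Z$ for which all $a_l^TZ$ and $b_l^TZ$ have positive variance.*

The proof of Lemma 10 is in Appendix E. We build a graph in which each node $i$ carries a vector $\omega_i\in\mathbb R^3$. For each $l$, take a separate complete bipartite graph with $N$ nodes carrying $a_l$ on one side and $N$ nodes carrying $b_l$ on the other. Add nodes $1,2,3$, each adjacent to all other nodes. Their vectors form a basis in which no element is parallel to any $a_l$ or $b_l$. Then $n=3+2mN$, and adjacent nodes carry linearly independent vectors.

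Write $\omega_i=\sum_{k\le3}\theta_{ik}\omega_k$. For $\kappa>0$, define a positive definite matrix supported on this graph by
$$x^TJ_\kappa x=|x|^2+\kappa\sum_{i>3}\Big(x_i-\sum_{k\le3}\theta_{ik}x_k\Big)^2.$$

The law $q^\circ$ of $(\omega_i^TY)_i$ lies in $\mathcal Q$, and the penalty vanishes on its support. There are $O(N)$ nodes and $O(N)$ edges outside the bipartite graphs. Hence $\mathcal F(q^\circ)=\mu N^2+O(N)$, independently of $\kappa$.

Now fix $N$, and let $\Sigma_\kappa$ minimize $f_{J_\kappa}$. Comparing with the matrix $(\omega_i^T\omega_j)_{ij}$ shows that $f_{J_\kappa}(\Sigma_\kappa)$ is bounded above uniformly in $\kappa$. So $\Sigma_\kappa$ stays in a compact sublevel set of $f_I$, and the expectation of each squared penalty term tends to zero. Every limit point as $\kappa\to\infty$ is thus the covariance of $(\omega_i^TZ)_i$ for a Gaussian $Z$ allowed in Lemma 10. Since $v-\log(2\pi e\,v)\ge-\log2\pi$,
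$$\liminf_{\kappa\to\infty}\ \min f_{J_\kappa}\ge\mu'N^2-\tfrac n2\log2\pi.$$

Taking $N$ large and then $\kappa$ large gives $\mathcal F(q^\circ)<\min f_{J_\kappa}$. Both sides are continuous in $J$, the right side because it is finite and concave on the positive definite cone. We may therefore perturb $J_\kappa$ so that every edge entry is nonzero. Lemma 7 then replaces $q^\circ$ by a mixture. □

## 5 DISCUSSION

We have replaced the known finiteness of the BFE over the marginal polytope with its exact minimum for all admissible Gaussian models, and with a strictly better lower bound for all other Gaussian models. In the admissible case, global consistency leaves a single optimum even when the locally consistent problem is unbounded.

The constant $1/2$ is sharp for the optimal beliefs to be both unique and Gaussian. We have not determined the largest value of $\|R\|$ below which some optimum is always Gaussian. The exact minimum for general $J$ also remains open, and Theorem 9 shows that it cannot be found among Gaussian beliefs alone.

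## A PROOF OF LEMMA 2

Let $a_i=\max\{0,\,1-1/(c_iv_i)\}\in[0,1)$ and $A=\mathrm{diag}(a)$. We must show that $a=0$. Sums over $i,j$ below run over ordered adjacent pairs.

The matrix $T=A\Sigma A+\mathrm{diag}(a_i(1-a_i)v_i)$ is positive semidefinite. The difference $T-A\Sigma$ has zero diagonal and off-diagonal entries $-a_i(1-a_j)\Sigma_{ij}$. By (4), $\mathrm{Tr}[\Lambda T]\ge0$ and $\mathrm{Tr}[\Lambda A\Sigma]=0$. Therefore
$$0\le-\sum_{i,j}a_i(1-a_j)\Lambda_{ij}\Sigma_{ij}.\tag{12}$$

Put $t_{ij}=-J_{ij}\Sigma_{ij}$. By (3) and $(\rho_{ij}+J_{ij}\sqrt{v_iv_j})^2\ge0$,
$$-\Lambda_{ij}\Sigma_{ij}=t_{ij}-\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\le t_{ij}-\rho_{ij}^2-\rho_{ij}^4\le J_{ij}^2v_iv_j-t_{ij}-\rho_{ij}^4.$$
Substituting into (12) gives
$$\sum_{i,j}a_i(1-a_j)\rho_{ij}^4\le\sum_{i,j}a_iv_iJ_{ij}^2(1-a_j)v_j-\sum_{i,j}a_it_{ij}+\sum_{i,j}a_ia_jt_{ij}.$$

We treat the three sums on the right in turn.

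- Since $(1-a_j)v_j\le1/c_j$, condition (6) bounds the first by $\sum_ia_iv_i(J_{ii}-c_i)$.
- By (5), the second equals $\sum_ia_i(J_{ii}v_i-1)$.
- Since $\mathrm{Tr}[CA\Sigma A]\ge0$, the third is at most $\sum_ic_ia_i^2v_i$.

Hence
$$\sum_{i,j}a_i(1-a_j)\rho_{ij}^4\le\sum_ia_i\big(1-c_iv_i(1-a_i)\big)=0.$$
If $a_i>0$, it follows that $\rho_{ij}=0$ for all $j\in\partial i$. Then (5) gives $v_i=1/J_{ii}\le1/c_i$, which contradicts $a_i>0$. □

## B PROOF OF LEMMA 3

We use de Bruijn's identity (Stam, 1959; Rioul, 2011). Let $U$ have finite second moments, and let $V\sim\mathcal N(0,\Gamma)$ be independent of $U$, with $\Gamma\succ0$. Then for $r>0$,
$$\frac d{dr}\mathbf H[U+\sqrt r\,V]=\tfrac12\mathbb E[\sigma^T\Gamma\sigma],$$
where $\sigma$ is the score of $U+\sqrt r\,V$. Applying this to $Y_\alpha=e^{-t}(X_\alpha+\sqrt{e^{2t}-1}\,Z_\alpha)$ gives the first part of (8).

Put $b=\sqrt{1-e^{-2t}}$. Adding an independent vector cannot decrease entropy, so $\mathbf H[q^t_\alpha]$ is at least both $\mathbf H[q_\alpha]-|\alpha|t$ and $\mathbf H[q^*_\alpha]+|\alpha|\log b$. In the other direction, $q_\alpha^t$ converges weakly and in second moments to $q_\alpha$ as $t\to0$, and to $q^*_\alpha$ as $t\to\infty$. Entropy is upper semicontinuous under such convergence, because $\mathbf D(\cdot\|q_\alpha^*)$ is weakly lower semicontinuous. This gives both limits.

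Differentiating the Gaussian convolution yields
$$\sigma_\alpha=b^{-1}\,\mathbb E[\Sigma_\alpha^{-1}Z_\alpha\mid Y_\alpha].$$
So all scores are square integrable, and $\mathbb E[s_iY_i]=b^{-1}\mathbb E[Z_iY_i]=1$.

Fix $e=(i,j)$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Since $\mathbb E[Z_e\mid X,Z_i]=Z_i\Sigma_e\mathbf e_1$, we have $\mathbb E[\sigma_e\mid Y_i]=s_i\mathbf e_1$. Likewise $\mathbb E[\sigma_e\mid Y_j]=s_j\mathbf e_2$, and so $\mathbb E[\sigma_e^Ts_e]=\mathbb E|s_e|^2$. The vector $\zeta=\Sigma_e^{1/2}\sigma_e-\Sigma_e^{-1/2}s_e$ therefore satisfies
$$\mathbb E|\zeta|^2=\mathbb E[\sigma_e^T\Sigma_e\sigma_e]-2\,\mathbb E|s_e|^2+\mathbb E[s_e^T\Sigma_e^{-1}s_e].$$

By the definition of $w_{ij}$, we have $\mathbb E[s_e\mid Y_i]=s_i\Sigma_e\mathbf e_1+w_{ij}\mathbf e_2$. Hence $\mathbb E[\zeta\mid Y_i]=-w_{ij}\Sigma_e^{-1/2}\mathbf e_2$. Both diagonal entries of $\Sigma_e^{-1/2}$ equal $\sqrt{k_{ij}}$, so Jensen's inequality gives $\mathbb E[\zeta_2^2]\ge k_{ij}\mathbb E[w_{ij}^2]$. Symmetrically, $\mathbb E[\zeta_1^2]\ge k_{ij}\mathbb E[w_{ji}^2]$. Adding the two proves (9). □

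## C PROOF OF LEMMA 6

The term containing $J$ is linear in $\Sigma$. After rescaling, assume that $v_i=1$. Twice the second derivative of $f_J$ in a symmetric direction $\Delta$ is
$$\sum_e\mathrm{Tr}[(\Sigma_e^{-1}\Delta_e)^2]-\sum_i(d_i-1)\Delta_{ii}^2.\tag{13}$$
For symmetric $B$, expanding $\|\Sigma_e^{-1/2}\Delta_e\Sigma_e^{-1/2}-\Sigma_e^{1/2}B\Sigma_e^{1/2}\|_F^2\ge0$ gives
$$\mathrm{Tr}[(\Sigma_e^{-1}\Delta_e)^2]\ge2\,\mathrm{Tr}[B\Delta_e]-\mathrm{Tr}[(\Sigma_eB)^2].$$
With $B=\mathrm{diag}(\Delta_{ii},\Delta_{jj})/(1+\rho_{ij}^2)$, the right side is at least $(\Delta_{ii}^2+\Delta_{jj}^2)/(1+\rho_{ij}^2)$. So (13) is at least
$$\sum_i\Delta_{ii}^2\Big(1-\sum_{j\in\partial i}\frac{\rho_{ij}^2}{1+\rho_{ij}^2}\Big)\ge0.\qquad\square$$

## D PROOF OF LEMMA 7

Let $X\sim q$, and let $\xi$ be an independent standard normal vector. Choose finite-valued measurable maps $\pi_k:\mathbb R\to\mathbb R$ with $|\pi_k(x)|\le|x|$ and $\pi_k(x)\to x$. For $\delta>0$, the law of $Y^k=(\pi_k(X_i)+\delta\xi_i)_i$ is a finite mixture of fully factorized Gaussians.

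By data processing, $\mathbf I[Y_i^k;Y_j^k]\le\mathbf I[X_i;X_j]$. Next, $\mathbf H[Y_i^k]=\mathbf I[\pi_k(X_i);Y_i^k]+\mathbf H[\delta\xi_i]$, and mutual information is weakly lower semicontinuous. Thus
$$\liminf_k\mathbf H[Y_i^k]\ge\mathbf H[X_i+\delta\xi_i]\ge\mathbf H[X_i].$$
Finally, $\mathbb E[(Y^k)^TJY^k]\to\mathbb E[X^TJX]+\delta^2\mathrm{Tr}[J]$. Take $\delta$ small and then $k$ large. □

## E PROOF OF LEMMA 10

We perturb the standard normal law $\gamma$ on $\mathbb R^3$ in a third-degree Hermite direction. Abbe and Zheng (2012) used perturbations of this kind to disprove Gaussian optimality in network information theory.

Let $\psi(y)=y_1y_2y_3$, $a=(11,9,10)$ and $b=(9,11,10)$. Let $P_a$, $P_b$ and $P_{ab}$ denote conditional expectation under $\gamma$ given $a^Ty$, given $b^Ty$, and given both. Norms of functions are taken in $L^2(\gamma)$.

For a unit vector $\nu$ and $x=\nu^Ty$, we have $\mathbb E[\psi\mid x]=\nu_1\nu_2\nu_3(x^3-3x)$. Hence
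$$\|P_a\psi\|^2=\|P_b\psi\|^2=6\cdot990^2/302^3>0.21.$$
The plane spanned by $a$ and $b$ has orthonormal coordinates $x=(y_1+y_2+y_3)/\sqrt3$ and $z=(y_1-y_2)/\sqrt2$. Integrating out the third coordinate gives
$$P_{ab}\psi=\frac{x^3-3x}{3\sqrt3}-\frac{x(z^2-1)}{2\sqrt3},\qquad\|P_{ab}\psi\|^2=\frac29+\frac16<0.39.$$
So $\|P_{ab}\psi\|^2<\|P_a\psi\|^2+\|P_b\psi\|^2$. By continuity in $L^2(\gamma)$, the same inequality holds for $\tilde\psi(y)=\phi(y_1)\phi(y_2)\phi(y_3)$, where $\phi$ clips its argument to a sufficiently large symmetric interval.

Let $Y$ have density $1+\theta\tilde\psi$ with respect to $\gamma$, where $\theta>0$ is small enough that $|\theta\tilde\psi|\le\frac12$. Since $\phi$ is odd, any two coordinates of $Y$ are independent standard normals. In particular, $Y$ has the same mean and covariance as $\gamma$.

For $\star\in\{a,b,ab\}$, the corresponding projection of $Y$ has density $1+\theta P_\star\tilde\psi$ relative to its Gaussian counterpart. Its entropy is therefore smaller by $\frac12\theta^2\|P_\star\tilde\psi\|^2+O(\theta^3)$. Let $\mu_0$ be the mutual information of $a^Ty$ and $b^Ty$ under $\gamma$. For sufficiently small $\theta$,
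$$\mathbf I[a^TY;b^TY]=\mu_0+\tfrac{\theta^2}2\left(\|P_{ab}\tilde\psi\|^2-\|P_a\tilde\psi\|^2-\|P_b\tilde\psi\|^2\right)+O(\theta^3)<\mu_0.$$
Fix such a $\theta$.

Our list consists of $(a,b)$ together with $\ell$ copies of each of the six pairs $(\mathbf e_j,\mathbf e_k)$ and $(\mathbf e_j+\mathbf e_k,\mathbf e_j-\mathbf e_k)$, for $1\le j<k\le3$. These added pairs have zero mutual information under $Y$. Hence $\mu=\mathbf I[a^TY;b^TY]<\mu_0$ for every $\ell$.

Consider a Gaussian $Z$ whose sum is at most $\mu_0$, scaled so that its covariance has trace $3$. Each added pair has mutual information at most $\mu_0/\ell$, so its correlation tends to zero as $\ell\to\infty$, uniformly in $Z$. Moreover,
$$|\mathrm{corr}(Z_j+Z_k,Z_j-Z_k)|\ge\frac{|\mathrm{Var}\,Z_j-\mathrm{Var}\,Z_k|}{\mathrm{Var}\,Z_j+\mathrm{Var}\,Z_k}.$$
Thus the covariance of $Z$ tends to $I$ and $\mathbf I[a^TZ;b^TZ]\to\mu_0$, again uniformly. It follows that $\mu'\to\mu_0$, and so $\mu'>\mu$ for large $\ell$. □
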